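# The Minimax Value of Integrating Estimation and Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional model can be fitted without reference to the downstream cost, as in estimate-then-optimize (ETO), or trained on that cost, as in integrated estimation-optimization (IEO). Under misspecification, IEO is known to beat maximum likelihood in the two leading terms of regret. We ask how much of this advantage survives against the best possible ETO method, and answer the question for strongly convex contextual problems. The answer depends on the amount of misspecification and on the metric entropy of the family of costs that the fitted distribution must serve. We prove finite-sample upper and lower bounds that match up to constants for polynomial entropy, apart from a logarithm at one critical exponent. Integration improves the minimax rate exactly when the cost family is richer than the model and the misspecification exceeds the model's estimation error. Below the critical exponent, one ETO procedure has both leading benefits of IEO for all costs at once, and keeps the limiting regret of maximum likelihood when the model is correct. For quadratic programs with an unknown feasible region, every ETO method can need exponentially many samples in the dimension, while IEO needs a constant number.

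## 1 INTRODUCTION

A forecast is often built first and used for decisions later. In estimate-then-optimize (ETO), a conditional distribution is fitted to data, and a decision maker minimizes expected cost under it. Integrated estimation-optimization (IEO) instead trains the model on the cost of the decisions it induces (Donti et al., 2017; Elmachtoub and Grigas, 2022). Integration requires the cost to be known during training, and a new fit whenever the cost changes. It is therefore important to know when it is statistically necessary.

Existing theory mostly compares particular estimators. Hu et al. (2022) show that plug-in rules can converge faster for linear costs, and Cameron et al. (2022) exhibit large losses from two-stage point prediction. For nonlinear costs, Elmachtoub et al. (2023) show that maximum likelihood estimation (MLE) is preferable under a correct model and IEO under a wrong one. Elmachtoub et al. (2025), our starting point, identify a "double benefit" of IEO: its regret converges to the best value in the model, and has no term of order $n^{-1/2}$. Lan et al. (2025) study the same estimators under local misspecification. These results leave open whether the benefit comes from using the cost, or only from the weakness of MLE.

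The literature on omniprediction (Gopalan et al., 2022) constructs forecasts that serve many costs. Most of its guarantees have order $n^{-1/2}$ or larger (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025; Hu et al., 2026; arXiv:2612.32399), which is too coarse to detect the second benefit. Closest to our work, Chernov and Vovk (2009) obtain cumulative regret $O(\log(MN))$ for $N$ experts and $M$ mixable proper losses. Liu et al. (2026) obtain optimal online rates for the family of all mixable proper losses. To our knowledge, no earlier result gives fast minimax rates in terms of the entropy of a general cost family, or describes their dependence on misspecification.

This paper compares the best ETO method with the best integrated method. Suppose that the model and the cost family have metric entropies of order $\varepsilon^{-\alpha}$ and $\varepsilon^{-\beta}$, and that the misspecification is at most $\Delta$. For an explicit rate $\varphi$, our main result (Theorem 4) gives the minimax regrets in excess of the best member of the model:

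$$
V^{\rm INT}\asymp\varphi_\alpha(n,\Delta),\qquad
V^{\rm ETO}\asymp\varphi_\alpha(n,\Delta)+\min\{\Delta,\varphi_\beta(n,\Delta)\}.
$$

Thus not knowing the cost is as expensive as learning a model with the complexity of the cost family, up to a cap set by the misspecification.

The proof has two parts. The upper bound builds on the defensive forecasting of Chernov and Vovk (2009) and on chaining with a negative quadratic term, as in Rakhlin and Sridharan (2014). We make the same forecast a robust density estimator, which lets the chain stop at a depth set by $\Delta$. The lower bound must allow arbitrary forecasts, including ones designed to make the optimizer do the learning. We show that a forecast that works for every cost reveals many unknown bits, while a learner who knows the cost needs only one.

## 2 SETUP AND PRELIMINARIES

We observe $n$ i.i.d. pairs $(x_i,z_i)$ from an unknown law $P$. The context $x$ lies in a standard Borel space and the outcome $z$ in a compact metric space $\mathcal Z$. The conditional laws $P_x$ belong to a known convex, weakly closed set $\mathcal P$. Unless stated otherwise, $\mathcal P$ contains all laws on $\mathcal Z$. Contexts matter for our question, because without them the empirical distribution is already a forecast that ignores the cost and reproduces empirical optimization.

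A *cost* is a continuous function $c:\Omega_c\times\mathcal Z\to\mathbb R$, where $\Omega_c$ is a compact convex subset of a Euclidean space. The feasible region is part of the cost. Let $\mathcal C$ be a family of costs.

**Assumption 1.** For each $c\in\mathcal C$, the function $c(\cdot,z)$ is $1$-Lipschitz for all $z$, and $\int c(\cdot,z)\,\mu(dz)$ is $1$-strongly convex for all $\mu\in\mathcal P$.

These are the Lipschitz and curvature conditions in Section 3 of Elmachtoub et al. (2025). General constants $L$ and $\rho$ reduce to this case by a rescaling, which multiplies regrets by $L^2/\rho$. Define

$$
w_c(\mu)=\arg\min_{w\in\Omega_c}\int c(w,z)\,\mu(dz),\qquad \ell_c(\mu,z)=c(w_c(\mu),z).
$$

A *forecast* $F$ assigns a law $F(x)\in\mathcal P$ to each context, possibly at random. A *model* is a family $\{P_\theta:\theta\in\Theta\}$ of nonrandom Borel forecasts.

**Definition 1 (Regret).** The regret of a decision rule $w(\cdot)$ is $R_c(w)=\mathbb E_P[c(w(x),z)-\ell_c(P_x,z)]$. For a forecast, $R_c(F)=R_c(w_c\circ F)$, averaged over any randomization. The best regret in the model is $\kappa_c=\inf_\theta R_c(P_\theta)$, and $R_c-\kappa_c$ is the *excess regret*.

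**Definition 2 (Misspecification).** $\Delta(P)=\inf_\theta\mathbb E\,\mathrm{TV}(P_x,P_\theta(x))^2\in[0,1]$, where TV is total variation distance.

The quantity $\kappa_c$ is the limiting regret of IEO, written $\kappa_0^{\rm IEO}$ by Elmachtoub et al. (2025). We measure the sizes of $\mathcal C$ and $\Theta$ in the pseudometrics

$$
d(c,c')=\sup_{\mu,z}|\ell_c(\mu,z)-\ell_{c'}(\mu,z)|,\qquad d(\theta,\theta')=\sup_x\mathrm{TV}(P_\theta(x),P_{\theta'}(x)).
$$

**Definition 3 (Entropy Numbers).** For $T\in\{\mathcal C,\Theta\}$ and $k\ge0$, let $e_k(T)$ be the infimum of the radii for which $T$ can be covered by $2^{2^k}$ balls centered in $T$. We say that $T$ has *exponent* $\beta$ if $e_k(T)\lesssim2^{-k/\beta}$. Equivalently, its log covering numbers are $O(\varepsilon^{-\beta})$.

### 2.1 Two Classes of Data-Driven Procedures

**ETO procedures.** An ETO procedure maps the data to a forecast $\hat F$. It may use the model and the family $\mathcal C$, but it is not told which $c\in\mathcal C$ will be used. The decision is $w_c(\hat F(x))$. MLE is one example, but $\hat F$ need not belong to the model.

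**Integrated procedures.** An integrated procedure knows $c$ and may return any decision rule. IEO is the example that minimizes $\sum_i\ell_c(P_\theta(x_i),z_i)$ over $\theta$.

**Example 1 (Newsvendor).** Let $c(w,z)=\lambda(z-w)^++(1-\lambda)(w-z)^+$ on $[0,1]^2$, with unknown $\lambda\in[0,1]$. Let $\mathcal P$ consist of the laws that dominate $\rho$ times Lebesgue measure. The expected cost is $\rho$-strongly convex, and $\ell_c$ is Lipschitz in $\lambda$.

**Example 2 (Tracking Costs).** Let $\mathcal G=-\mathcal G$ be a convex set of continuous functions $\mathcal Z\to[-\frac12,\frac12]$. The family $\mathcal C(\mathcal G)$ consists of the costs $w^2/2-wg(z)$, with $g\in\mathcal G$, on closed subintervals of $[-\frac12,\frac12]$. The decision is $\int g\,d\mu$ clipped to the interval. We write $\mathcal C_\beta$ when $\mathcal Z=[0,1]^d$ and $\mathcal G$ is the Hölder ball of smoothness $d/\beta$ and radius $\frac12$. This family has exponent $\beta$, because $\mathcal G$ does in the uniform norm (Kolmogorov and Tikhomirov, 1959) and $\ell_c$ is Lipschitz in $g$ and the endpoints.

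**Example 3 (Unknown Feasible Region).** Let $\mathcal Z$ be the centered ball of radius $\frac12$ in $\mathbb R^d$, with $d\ge2$. The family $\mathcal Q_d$ consists of the single objective $\|w\|^2/2-\langle w,z\rangle$ on all nonempty compact convex sets $\Omega\subset\mathcal Z$. Such regularized linear programs are common in decision-focused learning (Wilder et al., 2019).

**Notation.** The constants in $\lesssim$ and $\asymp$ never depend on $n$, $\Delta$ or $P$. The point mass at $z$ is $[z]$. Procedures need only be universally measurable.

**Table 1.** Worst-case expected excess regret for models with a fixed number $N\ge3$ of members and $\Delta\ge1/n$.

| Procedure | Cost family | Excess regret |
|---|---|---|
| Any ETO within the model, such as MLE | $\mathcal C_\beta$ | $\gtrsim\Delta$ |
| IEO | $\mathcal C_\beta$ | $\gtrsim\sqrt{\Delta/n}$ |
| Best ETO | $\mathcal C_\beta$, $\beta<2$ | $\asymp\min\{\Delta,\ n^{-2/(2+\beta)}\}$ |
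| Best ETO | $\mathcal C_\beta$, $\beta>2$ | $\asymp\min\{\Delta,\ \sqrt\Delta\,(n\Delta)^{-1/\beta}\}$ |
| Best ETO | all tracking costs on $[0,1]^d$ | $\asymp\Delta$ |
| Best integrated | any of the above | $\asymp1/n$ |

## 3 GENERALIZATION BOUNDS WITHOUT KNOWING THE COST

We begin with what ETO can achieve. One functional measures both the model and the cost family:

$$
\Psi_n(T,\Delta)=\min_{a\in\{0,1,\dots\}}\Big\{\frac{2^a}{n}+e_a(T)^2+\sum_{k\ge a:\ 2^k\le n\Delta}e_k(T)\sqrt{\frac{2^k}{n}}\Big\}.
$$

The sum is a Dudley entropy sum, cut off at a depth determined by the misspecification.

**Theorem 1 (One Forecast for All Costs).** Under Assumption 1, there is an ETO procedure with the following property. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $c\in\mathcal C$,

$$
R_c(\hat F)\le\kappa_c+C\Big[\Psi_n(\Theta,\Delta)+\min\{\Delta,\Psi_n(\mathcal C,\Delta)\}+\frac{\log(2/\delta)}n\Big].
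$$

Here $\Delta=\Delta(P)$ and $C$ is an absolute constant. The procedure uses neither $\Delta$ nor $\delta$. The same bound holds in expectation without the last term.

The coefficient of $\kappa_c$ is one, and the result needs no likelihood, differentiability or identifiability. The forecast is randomized at each new context. Drawing its random seed once gives an ordinary conditional distribution with the same expected regret for each cost.

To evaluate the bound, define

$$
\varphi_\beta(n,\Delta)=\begin{cases}n^{-2/(2+\beta)},&\beta\le2,\\[2pt] \max\{n^{-2/(2+\beta)},\ \Delta^{1/2-1/\beta}n^{-1/\beta}\},&\beta>2.\end{cases}
$$

**Corollary 1.**

1. If $|T|\le N$, then $\Psi_n(T,\Delta)\lesssim\log(2N)/n$.
2. If $T$ has covering numbers at most $(A/\varepsilon)^m$ for $\varepsilon\le1$, where $A\ge2$ and $m\ge1$, then $\Psi_n(T,\Delta)\lesssim m\log(An)/n$.
3. If $T$ has exponent $\beta$, then $\Psi_n(T,\Delta)\lesssim\varphi_\beta(n,\Delta)$, with an extra factor $\log(2n)$ when $\beta=2$.

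For example, take a model that is Lipschitz in $q$ bounded parameters. One demand forecast then has excess regret $O(q\log n/n)$ for all newsvendors in Example 1, however wrong the model is.

## 4 MINIMAX COMPARISON

We now show that the term involving $\mathcal C$ is necessary. Section 4.1 gives lower bounds against all ETO procedures, and Section 4.2 derives Table 1. Section 4.3 returns to the comparison of MLE and IEO.

### 4.1 Lower Bounds for All ETO Procedures

We say that $\mathcal G$ *shatters* a finite set $S$ at scale $s$ if every vector in $[-s,s]^S$ is the restriction of a member of $\mathcal G$.

**Theorem 2 (Tracking Costs).** Let $\mathcal G$ be as in Example 2. Suppose that it contains a nonconstant $g_0$, and put $\gamma=(\max g_0-\min g_0)/4$. Let

$$
0<b\le\min\{\sqrt\Delta,\ \sqrt{K/(8n)},\ 1/2\},\qquad 0<r\le\gamma b,
$$

and suppose that $\mathcal G$ shatters $8K$ points at scale $4r$. Then there is a model with three members such that, for every ETO procedure, some $c\in\mathcal C(\mathcal G)$ and some $P$ satisfy

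$$
\Delta(P)\le\Delta,\qquad\kappa_c=0,\qquad\mathbb E R_c(\hat F)\ge\gamma br/16 .
$$

On these instances, IEO has expected regret $O(1/n)$.

The obstruction also appears when the objective is known and only the constraints are not.

**Theorem 3 (Unknown Feasible Region).** The family $\mathcal Q_d$ has exponent $d-1$. For all $d\ge2$, $n\ge1$ and $\Delta\in(0,1]$, there is a model with two members such that, for every ETO procedure, some $c\in\mathcal Q_d$ and some $P$ satisfy

$$
\Delta(P)\le\Delta,\qquad\kappa_c=0,\qquad\mathbb E R_c(\hat F)\ge C^{-1}\min\{\Delta,n^{-2/(d+1)}\}.
$$

On these instances, IEO has expected regret at most $C/n$. The constant $C$ is absolute.

To guarantee regret below a small constant fraction of $\Delta$, every ETO procedure therefore needs $\Delta^{-(d+1)/2}$ samples. On the same instances IEO needs $O(1/\Delta)$, in every dimension.

### 4.2 Comparisons on Minimax Regret

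For a collection $\mathfrak M$ of models, on arbitrary context spaces, define

$$
V^{\rm ETO}=\sup_{\Theta\in\mathfrak M}\ \inf_{\hat F}\ \sup_{c\in\mathcal C}\ \sup_{\Delta(P)\le\Delta}\mathbb E[R_c(\hat F)-\kappa_c],
$$

$$
V^{\rm INT}=\sup_{\Theta\in\mathfrak M}\ \sup_{c\in\mathcal C}\ \inf_{\hat w}\ \sup_{\Delta(P)\le\Delta}\mathbb E[R_c(\hat w)-\kappa_c].
$$

**Theorem 4 (Value of Integration).** Let $\alpha,\beta\in(0,\infty)\setminus\{2\}$. Let $\mathfrak M$ consist of the models with $e_k(\Theta)\le2^{-k/\alpha}$ for all $k$, and let $\mathcal C=\mathcal C_\beta$. For all $n\ge1$ and $\Delta\in[0,1]$,

$$
V^{\rm INT}\asymp\varphi_\alpha(n,\Delta),\qquad V^{\rm ETO}\asymp\varphi_\alpha(n,\Delta)+\min\{\Delta,\varphi_\beta(n,\Delta)\}.
$$

The upper bounds hold for every family of exponent $\beta$ that satisfies Assumption 1. If $\mathfrak M$ instead consists of the models with at most $N$ members, $3\le N\le2^n$, then $\varphi_\alpha$ is replaced by $(\log N)/n$. If an exponent equals $2$, the bounds match within a factor $\log(2n)$.

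Three consequences follow.

1. *When integration helps.* Along a sequence $\Delta=\Delta_n$, the ratio $V^{\rm ETO}/V^{\rm INT}$ tends to infinity if and only if $\beta>\alpha$ and $\Delta_n\gg n^{-2/(2+\alpha)}$. Misspecification alone is not enough.

2. *Which benefits require it.* Fix $N$ and $\Delta>0$. ETO can match the limit $\kappa_c$ for every $\beta$. It can remove the $n^{-1/2}$ term, uniformly over instances, if and only if $\beta<2$. By Theorem 2, it cannot reach order $1/n$ for any infinite-dimensional $\mathcal G$, since such a class shatters arbitrarily large sets at some positive scale.

3. *Unrestricted costs.* If $\mathcal G$ contains all continuous functions $[0,1]^d\to[-\frac12,\frac12]$, Theorems 1 and 2 give $V^{\rm ETO}\asymp(\log N)/n+\Delta$. No sample size then removes the worst-case advantage of integration.

The remaining rows of Table 1 concern procedures confined to the model. Part 2 below is a version of the classical lower bound for model selection.

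**Proposition 1.** Let $\mathcal C=\mathcal C_\beta$. In the worst case over two-member models and $\Delta(P)\le\Delta$:

1. Every ETO procedure that returns a member of the model has expected excess regret $\gtrsim\Delta$.
2. If $\Delta\ge1/n$, every integrated procedure that returns a member of the model has expected excess regret $\gtrsim\sqrt{\Delta/n}$.

For $\beta<2$ and fixed $N$ and $\Delta$, the procedure of Theorem 1 thus has a better worst-case rate than IEO itself.

### 4.3 Retaining the Benefits of Both Approaches

In the expansion of Elmachtoub et al. (2025), IEO wins at orders $1$ and $n^{-1/2}$, and MLE wins at order $1/n$ under a correct model. Below the critical exponent, one ETO procedure has all three properties.

**Theorem 5 (Triple Benefit).** Suppose that Assumption 1 holds and that $\Theta$ and $\mathcal C$ have exponents below $2$. Let $\tilde F_n$ be any estimator with values in the model, such as MLE. There is an ETO procedure $\hat F_n$ with the following properties.

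1. For each $\delta$, with probability at least $1-\delta$, we have $\sup_c[R_c(\hat F_n)-\kappa_c]\le\epsilon_{n,\delta}$, where $\epsilon_{n,\delta}=o(n^{-1/2})$ does not depend on $P$.
2. Suppose that the squared Hellinger distance between $\tilde F_n(x)$ and $P_x$, averaged over $x$, is $O_P(1/n)$. Then $\hat F_n=\tilde F_{n-\lceil n/\log n\rceil}$ with probability tending to one. In particular, any limit law of $nR_c(\tilde F_n)$ is also the limit law of $nR_c(\hat F_n)$.

The condition in part 2 holds for MLE in a regular, well-specified parametric model. Unlike part 1, part 2 concerns a fixed $P$.

## 5 Conclusions and Discussions

The minimax value of integration is determined by the complexity of the cost family relative to the model, and is capped by the misspecification. When the cost varies through a few parameters, one forecast loses only $O(\log n/n)$ relative to the integrated rate. When the feasible region is arbitrary, integration can save exponentially many samples.

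Several questions remain open. Our procedure is not computationally efficient, and Assumption 1 excludes unregularized linear programs. A logarithmic gap remains at exponent $2$. For the particular family $\mathcal Q_d$ with a finite model, the term due to the costs is sharp for $d=2$, sharp within a logarithm for $d=3$, and sharp in every dimension when $\Delta\le n^{-2/(d+1)}$. We do not determine it for $d\ge4$ and larger $\Delta$.

---

# Supplementary Materials

## A Further Details and Proofs for Section 3

### A.1 Supporting Lemmas

**Lemma 1.** Let $D_c(\mu,\nu)=\int[\ell_c(\nu,z)-\ell_c(\mu,z)]\,\mu(dz)$. For $\mu,\nu\in\mathcal P$,

$$
\tfrac12\sup_z|\ell_c(\mu,z)-\ell_c(\nu,z)|^2\le D_c(\mu,\nu)\le2\,\mathrm{TV}(\mu,\nu)^2 .
$$

*Proof.* Let $a=\|w_c(\mu)-w_c(\nu)\|$. The supremum is at most $a$. By strong convexity, $D_c(\mu,\nu)$ and $D_c(\nu,\mu)$ are both at least $a^2/2$. Their sum is $\int[\ell_c(\nu,\cdot)-\ell_c(\mu,\cdot)]\,d(\mu-\nu)\le2a\,\mathrm{TV}$. Hence $D_c(\mu,\nu)\le2a\,\mathrm{TV}-a^2/2\le2\,\mathrm{TV}^2$. ∎

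A *test* is a Borel function $h(x,\mu,z)$ that is continuous in $z$ and satisfies $|h|\le\frac12$ and $\int h(x,\mu,z)\,\mu(dz)=0$. Given the data, let $\bar{\mathbb E}$ denote expectation over a fresh $(x,z)\sim P$ and a draw $\mu$ of $\hat F(x)$, independent of $z$ given $x$. The next lemma is a population version of defensive forecasting. Its first step is the usual minimax argument for randomized forecasts.

**Lemma 2.** Let $(h_i)$ be countably many tests, with weights $\pi_i>0$ and $\sum_i\pi_i\le1$. There is a procedure such that, for every $P$, some random variable $\xi\ge0$ satisfies $\mathbb P(\xi>2\log(4/\delta))\le\delta$ for all $\delta\in(0,1)$ and

$$
\bar{\mathbb E}[h_i-2h_i^2]\le\frac{2\log(1/\pi_i)+\xi}{n}\qquad\text{for all }i. \tag{1}
$$

*Proof.* **One step.** Fix $x$ and a probability vector $q$, and let $f(\mu,z)=\sum_iq_ih_i(x,\mu,z)$, which is continuous in $z$. For each $\mu$, the set $\{\nu\in\mathcal P:\int f(\mu,\cdot)\,d\nu<1/n\}$ is open and contains $\mu$. By compactness, the sets belonging to some $\mu_1,\dots,\mu_m$ cover $\mathcal P$. The vectors $(\int f(\mu_j,\cdot)\,d\nu)_{j\le m}$, for $\nu\in\mathcal P$, form a compact convex set, and each has a coordinate below $1/n$. The minimax theorem gives a law $Q$ on $\{\mu_1,\dots,\mu_m\}$ with

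$$
\iint f(\mu,z)\,Q(d\mu)\,\nu(dz)\le1/n\qquad\text{for all }\nu\in\mathcal P. \tag{2}
$$

It suffices to check (2) on a countable dense set of $\nu$, so (2) defines a Borel set of triples $(x,q,Q)$ with $Q$ finitely supported. A Borel set with nonempty sections has a universally measurable selector (Bertsekas and Shreve, 1978, Proposition 7.49). Fix one.

**The procedure.** Set $S_{i,0}=1$. At time $t$, let $Q_t(x)$ solve (2) for $q_i\propto\pi_iS_{i,t-1}$, and put

$$
Y_{i,t}=\int h_i(x_t,\mu,z_t)\,Q_t(x_t)(d\mu),\qquad S_{i,t}=S_{i,t-1}(1+Y_{i,t}).
$$

The output $\hat F(x)$ is drawn from $n^{-1}\sum_tQ_t(x)$.

**Analysis.** Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ observations, and let $W_t=\sum_i\pi_iS_{i,t}$. Since $P_x\in\mathcal P$, (2) gives $\mathbb E_{t-1}W_t\le(1+1/n)W_{t-1}$. Thus $\mathbb EW_n\le e$. Define

$$
m_{i,t}=\mathbb E_{t-1}(1+Y_{i,t})^{-1},\qquad M=\sum_i\frac{\pi_i}{S_{i,n}\prod_tm_{i,t}}.
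$$

Successive conditioning gives $\mathbb EM\le1$. Let $\xi=\max\{0,\log(W_nM)\}$. By Markov's inequality, $W_nM\le4e/\delta^2$ with probability at least $1-\delta$, which gives the tail bound.

Keeping only the $i$th term of each sum yields $-\sum_t\log m_{i,t}\le2\log(1/\pi_i)+\xi$. For $y\ge-\frac12$ we have $(1+y)^{-1}\le1-y+2y^2$. Hence

$$
-\log m_{i,t}\ge1-m_{i,t}\ge\mathbb E_{t-1}[Y_{i,t}-2Y_{i,t}^2].
$$

By Jensen's inequality, the average of the right side over $t$ is at least $\bar{\mathbb E}[h_i-2h_i^2]$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* All constants are absolute. For $p=(c,\theta)$, let

$$
u_p(x,\mu,z)=\ell_c(\mu,z)-\ell_c(P_\theta(x),z).
$$

For a function $u(x,\mu,z)$, write $\tilde u=u-\int u\,d\mu$, $|u|_*=\sup_z|u|$ and $\|u\|=\sup_{x,\mu,z}|u|$. Lemma 1 gives $\|u_p\|\le2$ and $\int u_p\,d\mu\le-\frac12|u_p|_*^2$. Therefore

$$
R_c(\hat F)-R_c(P_\theta)=\bar{\mathbb E}u_p\le\bar{\mathbb E}\tilde u_p-\tfrac12\bar{\mathbb E}|u_p|_*^2. \tag{3}
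$$

**Step 1: the tests.** Choose nets $\mathcal C_k\subset\mathcal C$ and $\Theta_k\subset\Theta$ of size at most $2^{2^k}$ and radii at most $2e_k(\mathcal C)$ and $2e_k(\Theta)$. This is possible also when $e_k=0$, since the space then has at most $2^{2^k}$ distinguishable points. Let $T_k=\mathcal C_k\times\Theta_k$ and $\varepsilon_k=e_k(\mathcal C)+e_k(\Theta)$. By Lemma 1, every $p$ has an approximant $p_k\in T_k$ with $\|u_p-u_{p_k}\|\le4\varepsilon_k$.

At level $k$ we use three kinds of tests.

- (I) The test $\tilde u_p/32$, for each $p\in T_k$.
- (II) The test $\lambda_k\tilde v/(4\|v\|)$, for each nonzero $v=u_p-u_{p'}$ with $p\in T_{k+1}$ and $p'\in T_k$. Here $\lambda_k=\min\{1,\sqrt{2^k/n}\}$.
- (III) The test $\frac t8(\psi(z)-\int\psi\,d\mu)$, for each $\theta\in\Theta_k$. Here $t=\mathrm{TV}(P_\theta(x),\mu)$, and $\psi$ is the first member of a fixed dense sequence in $C(\mathcal Z,[0,1])$ with $\int\psi\,d(P_\theta(x)-\mu)\ge t/2$.

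Kind (III) is a weighted Scheffé test (see Devroye and Lugosi, 2001). There are at most $2^{7\cdot2^k}$ tests at level $k$. Give each the weight $2^{-8\cdot2^k}$ and apply Lemma 2. The right side of (1) is then at most $B_k=(12\cdot2^k+\xi)/n$.

Since $\tilde u^2\le4|u|_*^2$, kind (I) gives

$$
\bar{\mathbb E}\tilde u_p\le\tfrac14\bar{\mathbb E}|u_p|_*^2+32B_k\qquad(p\in T_k). \tag{4}
$$

Tests of kind (II) are bounded by $\lambda_k/2$. Whenever $2^k\ge\xi$, they give

$$
\bar{\mathbb E}\tilde v\le54\,\|v\|\sqrt{2^k/n}. \tag{5}
$$

For $2^k\le n$ this follows from (1). For $2^k>n$ it follows from $|\tilde v|\le2\|v\|$.

**Step 2: distance to the truth.** For a test $h$ of kind (III), put $s=\mathrm{TV}(P_x,P_\theta(x))$. Then

$$
\int(h-2h^2)\,dP_x\ge\frac t8\Big(\frac t2-s\Big)-\frac{t^2}{32}\ge\frac{t^2}{64}-\frac{s^2}4 .
$$

Hence $\bar{\mathbb E}t^2\le16\,\mathbb Es^2+64B_k$. Some $\theta\in\Theta_k$ has $\mathbb Es^2\le2\Delta+8e_k(\Theta)^2$. The triangle inequality now gives, for every $k$,

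$$
U^2:=\bar{\mathbb E}\,\mathrm{TV}(P_x,\mu)^2\lesssim\Delta+e_k(\Theta)^2+\frac{2^k+\xi}n. \tag{6}
$$

By Lemma 1, for all $c$,

$$
R_c(\hat F)\le2U^2\lesssim\Delta+\Psi_n(\Theta,\Delta)+\xi/n. \tag{7}
$$

**Step 3: chaining.** We may assume that $\Psi_n(\mathcal C,\Delta)$ is finite. Let $a_1,a_2$ attain the minima in $\Psi_n(\Theta,\Delta)$ and $\Psi_n(\mathcal C,\Delta)$. Let $a$ be the least integer with $a\ge\max\{a_1,a_2\}$ and $2^a\ge\xi$. Let $J$ be the least integer with $J\ge a$ and $2^J>n\Delta$. These indices may be random, since (4)–(6) hold simultaneously. Decompose

$$
u_p=u_{p_a}+\sum_{k=a}^{J-1}(u_{p_{k+1}}-u_{p_k})+(u_p-u_{p_J}).
$$

For the first term, (4) and $|u_{p_a}|_*^2\le2|u_p|_*^2+32\varepsilon_a^2$ give

$$
\bar{\mathbb E}\tilde u_{p_a}\le\tfrac12\bar{\mathbb E}|u_p|_*^2+8\varepsilon_a^2+416\cdot2^a/n .
$$

The quadratic term here cancels the one in (3). The $k$th increment has norm at most $8\varepsilon_k$ and is controlled by (5). For the remainder, (6) with $k=a$ gives

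$$
\bar{\mathbb E}\int(u_p-u_{p_J})\,d(P_x-\mu)\le8\varepsilon_JU\lesssim\varepsilon_J\sqrt\Delta+\varepsilon_a^2+2^a/n .
$$

Also $\varepsilon_J\sqrt\Delta\le\varepsilon_J\sqrt{2^J/n}$. This is at most $\sqrt2\,\varepsilon_{J-1}\sqrt{2^{J-1}/n}$ if $J>a$, and at most $\varepsilon_a^2+2^a/n$ if $J=a$. Substituting into (3),

$$
R_c(\hat F)-R_c(P_\theta)\lesssim\frac{2^a}n+\varepsilon_a^2+\sum_{k\ge a:\,2^k\le n\Delta}\varepsilon_k\sqrt{\frac{2^k}n}\lesssim\Psi_n(\Theta,\Delta)+\Psi_n(\mathcal C,\Delta)+\frac\xi n .
$$

The last step uses $2^a\le2^{a_1}+2^{a_2}+2\xi$ and the monotonicity of $e_k$. This bound holds for all $(c,\theta)$. Combining it with (7) and the tail bound on $\xi$ proves the probability statement. The expectation statement follows because $\mathbb E\xi\lesssim1$ and $\Psi_n\ge1/n$. ∎

*Proof of Corollary 1.* For part 1, take the least $a\ge0$ with $2^a\ge\log_2N$, so that $e_a=0$. For part 2, take the least $a$ with $2^a\ge m\log_2(An)$. Then $e_k\le1/n$ for $k\ge a$, and the sum is $O(1/n)$.

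For part 3, take $2^a\asymp n^{\beta/(2+\beta)}$. The first two terms are $O(n^{-2/(2+\beta)})$, and the $k$th summand is $O(n^{-1/2}2^{k(1/2-1/\beta)})$. This geometric sum is controlled by its first term when $\beta<2$ and by its last when $\beta>2$. When $\beta=2$, it has $O(\log(2n))$ terms of order $n^{-1/2}$. ∎

## B Further Details and Proofs for Section 4

### B.1 Supporting Lemmas

The first lemma is a form of Assouad's lemma (see Tsybakov, 2009).

**Lemma 3.** For $\tau\in\{\pm1\}^K$, let $P^\tau$ draw $x$ uniformly from $\{1,\dots,K\}$. Given $x=j$, let $z$ take two fixed values, which may depend on $j$, with probabilities $(1\pm b\tau_j)/2$. Suppose that $b\le\min\{1/2,\sqrt{K/(8n)}\}$. Then every randomized estimator $\hat\tau$ has $\mathbb P(\hat\tau_j\ne\tau_j)\ge1/4$ for each $j$ when $\tau$ is uniform.

*Proof.* If $\tau$ and $\tau'$ differ only at $j$, the Kullback–Leibler divergence between the sample laws is $\frac nKb\log\frac{1+b}{1-b}\le4nb^2/K\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Any test between them has average error at least $\frac14$. ∎

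**Lemma 4.** Suppose that a convex symmetric class $\mathcal G$ shatters a disjoint union $S_1\cup S_2$ at scale $s$. For any $z$, the class $\{g\in\mathcal G:g(z)=0\}$ shatters $S_1$ or $S_2$ at scale $s$.

*Proof.* Suppose not. For $i=1,2$, choose $y_i\in[-s,s]^{S_i}$ such that the interval $I_i=\{g(z):g\in\mathcal G,\ g|_{S_i}=y_i\}$ omits zero. Replacing $y_i$ by $-y_i$ if needed, we may assume $I_1\subset(0,\infty)$ and $I_2\subset(-\infty,0)$. But some $g\in\mathcal G$ restricts to both $y_1$ and $y_2$, a contradiction. ∎

**Lemma 5.** If the model has at most three members and $\kappa_c=0$, then IEO has expected regret at most $C/n$ for an absolute constant $C$.

*Proof.* By Lemma 1, a member with zero regret has loss $\ell_c(P_x,z)$ almost surely. For a member with regret $R>0$, the variable $u=\ell_c(P_\theta(x),z)-\ell_c(P_x,z)$ satisfies $|u|\le2$, $\mathbb Eu=R$ and $\mathbb Eu^2\le2R$. IEO selects this member only if the sample mean of $u$ is nonpositive. By Bernstein's inequality, this has probability at most $e^{-3nR/20}$. Finally, $Re^{-3nR/20}\lesssim1/n$. ∎

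### B.2 Proofs in Section 4.1

*Proof of Theorem 2.* **Construction.** Let $z_+$ and $z_-$ maximize and minimize $g_0$. Write $g_0(z)/2=m+\gamma y(z)$, where $y(z)\in[-1,1]$ and $y(z_\pm)=\pm1$. For $y\in[-1,1]$, let

$$
\nu_y=\tfrac{1+y}2[z_+]+\tfrac{1-y}2[z_-],\qquad\text{so that}\qquad\int\tfrac12g_0\,d\nu_y=m+\gamma y .
$$

By Lemma 4, applied twice, the members of $\mathcal G$ that vanish at $z_+$ and $z_-$ shatter $2K$ points at scale $4r$. Label them $z_j^s$, with $j\le K$ and $s=\pm1$. For each $\sigma\in\{\pm1\}^K$, choose such a member $f_\sigma$ with $f_\sigma(z_j^s)=4rs\sigma_j$. By symmetry we can arrange that $f_{-\sigma}=-f_\sigma$.

Let $c_\sigma$ be the tracking cost for $g_\sigma=(g_0+f_\sigma)/2\in\mathcal G$ on the interval $[m-r,m+r]$. Let $P^\tau$ have uniform contexts and conditional laws $\nu_{b\tau_j}$. The model is

$$
P_0(j)=\nu_0,\qquad P_s(j)=\tfrac12[z_j^s]+\tfrac12\nu_{-y(z_j^s)}\quad(s=\pm1).
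$$

The member $P_0$ shows that $\Delta(P^\tau)\le b^2/4\le\Delta$.

Consider the instances $(P^\tau,c_{s\tau})$. The true mean of $g_{s\tau}$ at $j$ is $m+\gamma b\tau_j$. Since $r\le\gamma b$, the optimal decision is $m+r\tau_j$. Also $\int g_{s\tau}\,dP_s(j)=m+r\tau_j$. Thus $P_s$ has zero regret, and Lemma 5 gives the claim about IEO. A decision $w$ with $\tau_j(w-m)\le0$ has conditional regret at least

$$
\tfrac12(\gamma b)^2-\tfrac12(\gamma b-r)^2\ge\gamma br/2. \tag{8}
$$

**Decoding the forecast.** Let $\mu=\hat F(j)$. Its law does not depend on $s$. Set $\hat\tau_j=1$ if $\int\frac12g_0\,d\mu>m$, and $\hat\tau_j=-1$ otherwise.

The average of $\int g_{s\tau}\,d\mu$ over $s$ equals $\int\frac12g_0\,d\mu$. So if $\hat\tau_j\ne\tau_j$, then $\tau_j(\int g_{s\tau}\,d\mu-m)\le0$ for at least one $s$. Clipping preserves this inequality, so (8) applies for that $s$. Averaging over $s$, $j$ and $\tau$, and using Lemma 3, gives expected regret at least $\frac12\cdot\frac14\cdot\gamma br/2$. ∎

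*Proof of Theorem 3.* **Entropy.** The decision is the projection onto $\Omega$ of the mean $m$ of the forecast. Let $a,a'$ be the projections of $m$ onto two sets at Hausdorff distance $h$. Their optimality conditions give $\langle m-a,a'-a\rangle\le h$ and $\langle m-a',a-a'\rangle\le h$. Adding these, $\|a-a'\|^2\le2h$, so $d(c,c')\le\sqrt{2h}$. Convex subsets of a ball in $\mathbb R^d$ have Hausdorff log covering numbers $O(h^{-(d-1)/2})$ (Bronshtein, 1976). Hence $\mathcal Q_d$ has exponent $d-1$.

**Construction.** We work in the ball of radius $3$. Scaling by $1/6$ afterwards divides regrets by $36$. Let

$$
\varepsilon=\min\{\sqrt\Delta/2,\ n^{-1/(d+1)}/11\},
$$

and let $v_1,\dots,v_K$ be a maximal $11\varepsilon$-separated subset of the unit sphere. Its projection onto a hyperplane is an $11\varepsilon$-net of the unit ball of $\mathbb R^{d-1}$, so $K\ge(11\varepsilon)^{-(d-1)}$. Choose unit vectors $t_j\perp v_j$ and put

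$$
v_j^\pm=\sqrt{1-\varepsilon^2}\,v_j\pm\varepsilon t_j .
$$

These are unit vectors with $\|v_j^+-v_j^-\|=2\varepsilon$ and $\|v_j^\pm-v_j\|\le1.5\varepsilon$. Vectors with different indices $j$ are therefore at least $8\varepsilon$ apart.

Let $\nu_j^\pm$ be the law of $2\sqrt{1-\varepsilon^2}\,v_j+Yt_j$, where $Y\in\{\pm1\}$ has mean $\pm2\varepsilon$. Its mean is $2v_j^\pm$. Let $P^\tau$ have uniform contexts and conditional laws $\nu_j^{\tau_j}$. The model is $P_s(j)=\nu_j^s$ for $s=\pm1$. Then $\Delta(P^\tau)\le4\varepsilon^2\le\Delta$. Lemma 3 applies with $b=2\varepsilon$, because $(11\varepsilon)^{d+1}\le1/n$. Pair $P^\tau$ with the regions

$$
\Omega_{s,\tau}=\operatorname{conv}\big(\{v_j^s:j\le K\}\cup\{v_j^{-s}:\tau_j=s\}\big).
$$

**The member $P_s$ has zero regret.** Its decision at $j$ is $v=v_j^s$, which is optimal if $\tau_j=s$. If $\tau_j=-s$, every other vertex $y$ has $\|y-v\|\ge8\varepsilon$. Thus

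$$
\langle2v_j^{-s}-v,\ y-v\rangle\le-\tfrac12\|y-v\|^2+4\varepsilon\|y-v\|\le0 .
$$

So $v$ is also the projection of the true mean $2v_j^{-s}$. Lemma 5 gives the claim about IEO.

**Decoding the forecast.** Let $m$ be the mean of $\hat F(j)$, and let $\hat\tau_j$ index whichever of $v_j^\pm$ is closer to $m$. Consider $s=\tau_j$, so that both $v=v_j^{\tau_j}$ and $v'=v_j^{-\tau_j}$ are vertices. The conditional regret of the decision $a$ is

$$
\tfrac12\|a-v\|^2+1-\langle a,v\rangle .
$$

Suppose that this is below $\varepsilon^2/2$. Then $\|a-v\|<\varepsilon<\|a-v'\|$ and $\langle a,v\rangle>1-\varepsilon^2/2$. Every other vertex $y$ has $\langle y,v\rangle\le1-2\varepsilon^2$. So $v$ has positive weight in any representation of $a$ as a convex combination of vertices.

The numbers $\langle m-a,y-a\rangle$, over vertices $y$, are nonpositive and have weighted average zero. Hence $\langle m-a,v-a\rangle=0$, and

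$$
\|m-v\|^2=\|m-a\|^2+\|a-v\|^2<\|m-a\|^2+\|a-v'\|^2\le\|m-v'\|^2 .
$$

Thus $\hat\tau_j=\tau_j$. An incorrect guess therefore forces regret at least $\varepsilon^2/2$ for one of the two values of $s$. By Lemma 3, the average expected regret is at least $\varepsilon^2/16$. ∎

### B.3 Proofs in Section 4.2

*Proof of Theorem 4.* The upper bounds follow from Theorem 1 and Corollary 1. For $V^{\rm INT}$, apply them to the family $\{c\}$. Since $V^{\rm ETO}\ge V^{\rm INT}$, it remains to prove two lower bounds.

**The cost term.** Assume $\Delta>0$. Every three-member model lies in $\mathfrak M$. Sums of disjoint smooth bumps of width comparable to $K^{-1/d}$ show that the Hölder ball shatters $8K$ points at scale $4c_0K^{-1/\beta}$, for some $c_0>0$ and all $K$. Apply Theorem 2 with $r=\min\{\gamma b,c_0K^{-1/\beta}\}$ and the following choices.

- Take $K=\lceil n^{\beta/(2+\beta)}\rceil$ and $b=\frac13\min\{\sqrt\Delta,n^{-1/(2+\beta)}\}$. Then $r\asymp b$, which gives $V^{\rm ETO}\gtrsim\min\{\Delta,n^{-2/(2+\beta)}\}$.
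- If $\beta>2$ and $\Delta\ge n^{-2/(2+\beta)}$, take $K=\lceil n\Delta\rceil$ and $b=\sqrt\Delta/3$. Then $r\asymp(n\Delta)^{-1/\beta}$, which gives $V^{\rm ETO}\gtrsim\Delta^{1/2-1/\beta}n^{-1/\beta}$.

Together these give $V^{\rm ETO}\gtrsim\min\{\Delta,\varphi_\beta\}$.

**The model term.** This is a standard hypercube argument. For regression, the two extreme rates $n^{-2/(2+\alpha)}$ and $n^{-1/\alpha}$ appear in Rakhlin et al. (2017).

Use $m$, $\gamma$, $\nu_y$ and $P^\tau$ from the proof of Theorem 2. For $0<a\le b$, take the tracking cost for $g_0/2$ on $[m-\gamma a,m+\gamma a]$. Take the model $P_\sigma(j)=\nu_{a\sigma_j}$, with $\sigma\in\{\pm1\}^K$. Then $\kappa_c=0$ and $\Delta(P^\tau)\le(b-a)^2$. Guess $\tau_j$ from the sign of $\hat w(j)-m$. Whenever Lemma 3 applies, (8) shows that every integrated procedure has average expected regret at least $\gamma^2ab/8$.

This model has $2^K$ members and diameter $a$. It therefore satisfies $e_k\le2^{-k/\alpha}$ whenever $a\le K^{-1/\alpha}$. The following choices give the stated bounds.

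- Take $K=\lfloor n^{\alpha/(2+\alpha)}\rfloor$ and $a=b=n^{-1/(2+\alpha)}/4$.
- If $\alpha>2$ and $\Delta\ge n^{-2/(2+\alpha)}$, take $K=\lceil n\Delta\rceil$, $b=\sqrt\Delta/3$ and $a=\min\{b,K^{-1/\alpha}\}$.
- For models with $N$ members, take $K=\lfloor\log_2N\rfloor$ and $a=b=\sqrt{K/(8n)}$. ∎

*Proof of Proposition 1.* Use a single context, $\Omega=[-\frac12,\frac12]$ and $b=\sqrt\Delta$.

For part 1, take points $z_0,z_1,z_2$ that are shattered at a scale $s>0$. For $i=1,2$, let $g_i$ equal $s$ at $z_i$ and vanish at the other two points. The true law is $[z_0]$, and the model is $P_i=(1-b)[z_0]+b[z_i]$. Under the cost for $g_i$, the member $P_{3-i}$ has zero regret and $P_i$ has regret $b^2s^2/2$. One of the two members is returned with probability at least $\frac12$.

For part 2, use the cost for $g_0/2$, the model $\{\nu_b,\nu_{-b}\}$ and the true laws $\nu_{\pm\varepsilon}$, where $\varepsilon=(8n)^{-1/2}\le b$. The wrong member has excess regret $2\gamma^2b\varepsilon$. By Lemma 3 with $K=1$, it is returned with average probability at least $\frac14$. ∎

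### B.4 Proof in Section 4.3

*Proof of Theorem 5.* Take $n$ large and let $n'=\lceil n/\log n\rceil$. Fit $\tilde F=\tilde F_{n-n'}$ on the first $n-n'$ observations, and condition on them. Run the procedure of Theorem 1 on the remaining $n'$ observations, with one change. Let $Q_t(x)$ be the point mass at $\tilde F(x)$ as long as $\max_{s<t}W_s\le n$, and use (2) from then on.

For part 1, one step multiplies $W$ by at most $\frac32$. Thus $W\le3n/2$ up to and including the time it first exceeds $n$. After that time (2) applies, so $\mathbb EW_{n'}\le3en/2$. The rest of the proof of Lemma 2 does not depend on how $Q_t$ is chosen. Theorem 1 therefore holds with sample size $n'$ and an additional term $O(\log n/n')$. By Corollary 1, the resulting bound is $o(n^{-1/2})$, uniformly in $P$.

For part 2, let $W^\circ$ be the process obtained by never switching. Consider the reference law with the true context distribution and $z_t\sim\tilde F(x_t)$. Every test has mean zero under this law, so $W^\circ$ is a nonnegative martingale with initial value at most one. By Ville's inequality, it exceeds $n$ with reference probability at most $1/n$.

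Let $H^2$ be the averaged squared Hellinger distance between $\tilde F(x)$ and $P_x$. The true and reference laws of the $n'$ observations differ by at most $\sqrt{2n'H^2}$ in total variation. Since $H^2=O_P(1/n)$, this tends to zero in probability. Hence, with probability tending to one, no switch occurs and the output is exactly $\tilde F$. The statement about limit laws follows because $(n-n')/n\to1$. ∎
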